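# A Conditional Complexity Dichotomy for Demand Autocorrelation in the Parametric Subproblems of Distributionally Robust Lot-Sizing

Claude

*Autonomous unpublished manuscript*

Zhang, Shen and Song (2016) solve two-stage distributionally robust lot-sizing problems through mean-variance subproblems, and give polynomial algorithms for these when correlation extends over one or two periods. We determine how far this tractability reaches. Fix any positive definite autocorrelation function with rational, polynomial-time computable values, and let the standard deviations of demand be part of the input. Assume that NP is not contained in infinitely-often P. We prove that the subproblem is exactly solvable in polynomial time if and only if the autocorrelation vanishes beyond some lag. The lower bound also covers the robust problem itself, and holds with lost sales, with backlogging and with neither. For every fixed rational ARMA autocorrelation that does not terminate, including AR(1) with an arbitrarily small nonzero coefficient, we obtain ordinary NP-hardness. For a covariance matrix of fixed bandwidth, we solve the $T$-period subproblem in $T^{1+o(1)}$ arithmetic operations without backlogging and in $O(T^2)$ with backlogging. The latter case is 3SUM-hard already for tri-diagonal covariance.

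*Key words:* lot-sizing; distributionally robust optimization; demand autocorrelation; complexity dichotomy; 3SUM

## 1. Introduction

In the two-stage lot-sizing model of Zhang et al. (2016), setups are fixed first, and production quantities are chosen once demand is known. The mean of demand is only known to lie in an ellipsoid shaped by a covariance matrix $\Sigma$. Those authors treat lost sales (LS-LS), backlogging (LS-B) and no backlogging (LS-NB). They turn each model into a mean-risk path problem and solve it by a search over one parameter. Each step of the search solves a mean-variance path problem, called the parametric subproblem.

The reach of this method depends on the subproblem. Zhang et al. solve it in $O(T^2)$ time for diagonal $\Sigma$, for LS-LS with tri-diagonal $\Sigma$, and for LS-NB with five-diagonal $\Sigma$. For LS-B with tri-diagonal $\Sigma$ they obtain $O(T^3)$, and they question whether quadratic time is attainable. They restrict attention to these cases because the quadratic shortest path problem is strongly NP-hard (Rostami et al. 2015).

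That hardness result lets the input choose the graph and all interactions. It does not cover lot-sizing under a given time-series model, although such models are a common description of correlated demand (see, for example, Xiang et al. 2018). One might expect the algorithms to extend to autoregressive demand, whose inverse covariance is banded, or to correlations that decay very fast. We show that, under a standard complexity assumption, they extend to no efficiently computable autocorrelation function with infinitely many nonzero values.

The difficulty is that the reduction cannot choose the correlations. We first show that a stretch of periods can act as a binary switch that adds any prescribed signed vector to the risk exposure of a plan. We then distinguish two cases, in the spirit of Kronecker's theorem on Hankel matrices. If the autocorrelation eventually obeys a linear recurrence, all pairs of switches can be given the same positive interaction. This yields the classical quadratic encoding of Partition (compare Badics and Boros 1998). Otherwise, the correlation matrix has blocks of large rank far from its diagonal. These let us wire the switches into a planar spin system, a source of hardness that goes back to Barahona (1982).

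Our algorithms build on the use of lower envelopes and Monge matrices in deterministic lot-sizing (Federgruen and Tzur 1991, Wagelmans et al. 1992, Aggarwal and Park 1993). Deterministic lost-sales models are treated by Aksen et al. (2003) and Hwang et al. (2013). None of these models has covariance terms. Bandedness has also been exploited in convex quadratic optimization with indicators (Bhathena et al. 2026), where the feasible set is different. For the subproblems considered here, the bounds of Zhang et al. are the best that we know of.

Our contributions are the following.

1. For every fixed rational, polynomial-time computable autocorrelation of infinite support, a polynomial exact algorithm for the subproblem or the robust problem implies $\mathrm{NP}\subseteq\text{io-P}$. If the autocorrelation eventually obeys a linear recurrence, both problems are NP-hard. Only setup costs and standard deviations, encoded in binary, need to vary over time.
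2. For every fixed bandwidth, the subproblems of LS-LS and LS-NB take $T^{1+o(1)}$ arithmetic operations. So does that of LS-B with diagonal covariance.
3. For every fixed bandwidth, the subproblem of LS-B takes $O(T^2)$ operations. Any smaller exponent, even for tri-diagonal covariance, carries over to integer 3SUM.

Section 2 states the models and constructs the switches. Section 3 proves the lower bound for infinite support. Section 4 treats banded covariance, and section 5 concludes.

## 2. Models and Reformulations

### 2.1. The Robust Problem and Its Subproblem

Period $t$ has nonnegative setup, production, holding and shortage costs $c_t,p_t,h_t,\pi_t$. The ellipsoid has center $\mu>0$, positive definite shape matrix $\Sigma$ and radius $\epsilon>0$. It must lie in the nonnegative orthant, that is, $\mu_t\ge\epsilon\sqrt{\Sigma_{tt}}$ for all $t$. All instances constructed below satisfy this condition.

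We write the paths of Zhang et al. as words. A *plan* gives each period one of the letters $\mathsf S$ (setup), $\mathsf H$ (covered by an earlier setup) or $\mathsf X$ (shortage). Every $\mathsf H$ must directly follow an $\mathsf S$ or an $\mathsf H$. LS-NB forbids $\mathsf X$, and LS-B forbids it in the last period.

The *source* of an $\mathsf S$ or $\mathsf H$ period is the latest setup at or before it. In LS-B, the source of an $\mathsf X$ period is the next setup. Put

$$\bar h_t=\sum_{\tau<t}h_\tau,\qquad \bar\pi_t=\sum_{\tau<t}\pi_\tau,\qquad P_k=p_k-\bar h_k,\qquad P'_l=p_l+\bar\pi_l .$$

The unit cost $q_t$ of the demand in period $t$ is as follows.

| Letter of period $t$ | LS-NB | LS-LS | LS-B |
|---|---|---|---|
| $\mathsf S$ or $\mathsf H$, source $k$ | $P_k+\bar h_t$ | $\min\{P_k+\bar h_t,\pi_t\}$ | $P_k+\bar h_t$ |
| $\mathsf X$ | not allowed | $\pi_t$ | $P'_l-\bar\pi_t$, with source $l$ |

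Let $y$ be the indicator vector of the setups. By Theorem 3 and section 3.1 of Zhang et al. (2016), the robust problem and its subproblem for $\lambda>0$ are

$$(P)\quad\min\ c^{\mathrm T}y+\mu^{\mathrm T}q+\epsilon\sqrt{q^{\mathrm T}\Sigma q},$$

$$(P_\lambda)\quad\min\ c^{\mathrm T}y+\mu^{\mathrm T}q+\lambda\epsilon^2q^{\mathrm T}\Sigma q,$$

where both minima are over plans. We call the last summand the *risk term*.

An *autocorrelation* is an even function $r:\mathbb Z\to\mathbb Q$ with $r(0)=1$ such that every matrix $(r(s-t))_{1\le s,t\le T}$ is positive definite. In particular, $|r|\le1$. We assume throughout that $r(k)$ is computable in time polynomial in $|k|$. An *$r$-instance* has

$$\Sigma_{st}=\sigma_s\sigma_t\,r(s-t).$$

The function $r$ is fixed. The numbers $\sigma_t>0$ and all other data are rationals encoded in binary.

### 2.2. Binary Switches

With unit demands and unit holding costs, a production cycle of length $g$ has holding cost $g(g-1)/2$. The first lemma makes two interlaced setup sequences the only optimal ones.

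**Lemma 1.** *Let $a_0<\dots<a_K$ be integers, with $K\ge2$. Charge a subsequence from $a_0$ to $a_K$ the amount $g(g-1)/2$ for each gap $g$, and $\bar c_j$ for each inner term $a_j$. In polynomial time one can find positive $\bar c_1,\dots,\bar c_{K-1}\in\frac12\mathbb Z$ for which there are exactly two cheapest subsequences. Their inner terms are all the $a_j$ with $j$ odd and all the $a_j$ with $j$ even, respectively, where $0<j<K$.*

PROOF. Let $s_1=a_0$ and $s_j=(a_{j-2}+a_{j-1})/2$ for $2\le j<K$. Define $\phi_1=0$ and $\phi_{j+1}=\phi_j+s_j(a_{j+1}-a_j)$. For $0\le i<K$ and $1\le j\le K$, put

$$\phi_i^*=\max_{1\le m\le K}(a_ia_m-\phi_m),\qquad e_{ij}=\phi_i^*+\phi_j-a_ia_j\ge0.$$

When $m$ increases by one, $a_ia_m-\phi_m$ changes by $(a_i-s_m)(a_{m+1}-a_m)$. This change is zero for $(i,m)=(0,1)$. Otherwise it is positive for $m\le i+1$ and negative for $m\ge i+2$. Hence

$$e_{ij}=0\iff j=\min\{i+2,K\}\ \text{ or }\ (i,j)=(0,1).\tag{1}$$

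Take $\bar c_j=e_{jj}$, which is positive by (1). With $\alpha_i=\phi_i^*-(a_i^2+a_i)/2$ and $\beta_j=\phi_j-(a_j^2-a_j)/2$, we have

$$e_{ij}=\tfrac12(a_j-a_i)(a_j-a_i-1)+\alpha_i+\beta_j,\qquad \bar c_j=\alpha_j+\beta_j.$$

The cost of a subsequence is therefore the sum of $e_{ij}$ over its steps, minus $\alpha_0+\beta_K$. By (1), this sum vanishes for exactly the two stated subsequences. □

From here to the end of section 3, periods are numbered from $0$. For finitely supported vectors $f,g$ and $\xi\in\{0,1\}$, define

$$\ell(f)=\sum_tf_t\,r(t),\qquad \langle f,g\rangle_\xi=\sum_{s,t}f_sg_t\,r(s-t)-\xi\,\ell(f)\ell(g).$$

We use $\xi=0$ for $(P_\lambda)$ and $\xi=1$ for $(P)$. Note that

$$|\langle f,g\rangle_\xi|\le2\|f\|_1\|g\|_1.\tag{2}$$

Intervals of integers are *separated* if no two of them overlap or are adjacent.

**Lemma 2.** *Let $f_1,\dots,f_N$ be rational vectors supported on separated intervals $I_1,\dots,I_N\subseteq[1,T-2]$. Let $\kappa\in\mathbb Q^N$, and put*

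$$\Phi(x)=\sum_i\kappa_ix_i+\sum_{i\ne j}\langle f_i,f_j\rangle_\xi\,x_ix_j,\qquad x\in\{0,1\}^N.$$

*In time polynomial in $T$ and the size of the data, one can construct a rational $\Gamma$ and an $r$-instance whose optimal value is within $1/4$ of $\Gamma+\min\Phi$. It is an instance of $(P_\lambda)$ if $\xi=0$ and of $(P)$ if $\xi=1$. The claim holds in all three models, with $p_t=h_t=1$ and time-invariant $\mu_t$ and $\pi_t$.*

PROOF. Use periods $0,\dots,T-1$ with $p_t=h_t=1$.

*Step 1: the plans.* Give each period outside the intervals the provisional setup cost $\bar c_t=0$. Split $I_i$ into maximal runs on which $f_i\ge0$ or $f_i<0$. Let $a_1,\dots,a_{K-1}$ be the first periods of these runs, and let $a_0$ and $a_K$ be the periods just before and just after $I_i$. Give the run starts the provisional costs of Lemma 1.

Let $Z$ be $T^2+1$ plus the sum of all these costs. Give every remaining period the provisional cost $Z$, and set $\pi_t=Z$ throughout. The truncation at $\pi_t$ in LS-LS is then inactive.

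Call $\bar c^{\mathrm T}y+\sum_tq_t\in\frac12\mathbb Z$ the *base cost* of a plan. Its minimum is below $Z$, so a minimizer has no $\mathsf X$ and no setup of cost $Z$. A minimizer also uses every free setup, since adding one lowers $\sum_tq_t$. By Lemma 1 there are thus exactly $2^N$ minimizers, with one binary choice per interval. Every other plan has base cost larger by at least $1/2$.

*Step 2: the standard deviations.* On $[a_j,a_{j+1})$, the unit costs of the odd and even choices differ by $(-1)^j(a_j-a_{j-1})$. The signs of the runs also alternate. We can therefore name the choices $x_i=0$ and $x_i=1$ so that the change $\Delta_t$ in $q_t$, on passing from $0$ to $1$, is positive where $f_{i,t}\ge0$ and negative elsewhere in $I_i$.

For a small $\eta>0$, set $\sigma_t=f_{i,t}/\Delta_t+\eta$ on $I_i$, and $\sigma_t=\eta$ for all other $t\ge1$. Let $u(x)$ have entries $\sigma_tq_t(x)$ for $t\ge1$ and entry zero at $t=0$. Then

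$$u(x)=u(0)+\sum_ix_if'_i,\qquad f'_i=f_i+\eta\,\Delta|_{I_i}.$$

By (2), we can choose $\eta$ of polynomial bit length such that

$$\sum_{i\ne j}\big|\langle f'_i,f'_j\rangle_\xi-\langle f_i,f_j\rangle_\xi\big|\le\tfrac18.$$

*Step 3: the risk term.* Put $U=1+T\sum_{t\ge1}\sigma_t$, so that $\|u(x)\|_1\le U$. Set $\sigma_0=C=24U^3$, $\epsilon=2C$ and $\lambda=\epsilon^{-2}$. Each of the $2^N$ plans has $q_0=1$, and hence

$$q^{\mathrm T}\Sigma q=C^2+2C\ell(u)+\langle u,u\rangle_0=(C+\ell(u))^2+\langle u,u\rangle_1.$$

This is the risk term of $(P_\lambda)$.

For $(P)$, note that $|\ell(u)|\le U$ and $0\le\langle u,u\rangle_1\le U^2$, where the lower bound is the Cauchy–Schwarz inequality. So $D=\sqrt{q^{\mathrm T}\Sigma q}+C+\ell(u)$ satisfies $|D-2C|\le3U$ and $D\ge C$. The risk term of $(P)$ equals

$$2C(C+\ell(u))+\frac{2C}{D}\langle u,u\rangle_1.$$

Replacing $2C/D$ by $1$ changes it by at most $3U^3/C=1/8$.

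In both cases we expand, use $x_i^2=x_i$, and obtain computable rationals $\Gamma'$ and $\kappa'_i$ such that the risk term is within $1/4$ of

$$\Gamma'+\sum_i\kappa'_ix_i+\sum_{i\ne j}\langle f_i,f_j\rangle_\xi\,x_ix_j.$$

*Step 4: the remaining data.* Set $\mu_t=M$ and $c_t=M\bar c_t$. The first period of $I_i$ is a setup for exactly one value of $x_i$. Add $\kappa_i-\kappa'_i$ to its setup cost if that value is $1$, and subtract it otherwise. Choose

$$M>\epsilon\max_t\sigma_t+4\sum_i|\kappa_i-\kappa'_i|+4(C+U)^2.$$

Then all setup costs are nonnegative and the ellipsoid condition holds.

The risk term is nonnegative on all plans and at most $2(C+U)^2$ on the $2^N$ plans of Step 1. Every other plan loses at least $M/2$ through its base cost, so it is not optimal. On the $2^N$ plans, the objective is within $1/4$ of $\Phi(x)$ plus a computable constant. □

## 3. Lower Bounds for Autocorrelations of Infinite Support

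For a polynomial $\chi(z)=\sum_j\chi_jz^j$ and a sequence $g$, write $(\chi g)(k)=\sum_j\chi_jg(k+j)$. Call $r$ *eventually recurrent* if some nonzero $\chi\in\mathbb Q[z]$ has $(\chi r)(k)=0$ for all large $k$. By the Yule–Walker equations, this includes every causal ARMA model with rational coefficients. Fix $\xi\in\{0,1\}$ throughout this section.

### 3.1. Eventually Recurrent Autocorrelations

**Lemma 3.** *Suppose that $r$ is eventually recurrent and has infinite support. There are a rational $\gamma>0$, an integer $w$ and rational vectors $g_1,g_2,\dots$ such that $\langle g_i,g_j\rangle_\xi=\gamma$ for all $i\ne j$. The vector $g_i$ is supported on $[iw,iw+w-2]$ and is computable in time polynomial in $i$.*

PROOF. After dividing $\chi$ by a power of $z$, assume $\chi(0)\ne0$. Its degree $d$ is positive because $r$ has infinite support. Running the recurrence backwards gives a nonzero sequence $\tilde r:\mathbb Z\to\mathbb Q$ with $\chi\tilde r=0$ everywhere, and with $\tilde r(k)=r(k)$ for all $k\ge k_0$, for some $k_0\ge1$.

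For rational Laurent polynomials $F,G$, put

$$Q(F,G)=\sum_{s,t}F_sG_t\,\tilde r(t-s).$$

This vanishes if $\chi(z)$ divides $G$ or $\chi(1/z)$ divides $F$. Thus $Q$ depends only on the residues of its arguments modulo $\psi(z)=z^d\chi(1/z)\chi(z)$.

We claim that some $F$ satisfies

$$Q(F,F)>Q(1,F)^2.\tag{3}$$

Suppose first that $\tilde r$ is unbounded. Since $|r|\le1$, there is an $m\ge k_0$ with $|\tilde r(-m)|>2|\tilde r(0)|+5$. Take $F=z^{k_0}\pm z^{k_0+m}$, with the sign of $\tilde r(-m)$. Then

$$Q(F,F)=2\tilde r(0)\pm(\tilde r(m)+\tilde r(-m))>4\ge Q(1,F)^2.$$

Suppose next that $\tilde r$ is bounded. A solution of a linear recurrence that is bounded on $\mathbb Z$ has the form $\tilde r(k)=\sum_{\theta\in\Theta}m_\theta e^{\mathrm ik\theta}$ with $\Theta$ finite. By Herglotz's theorem (Brockwell and Davis 1991), $r(k)=\int e^{\mathrm ik\theta}\,d\nu(\theta)$ for a probability measure $\nu$ on the circle. Therefore

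$$m_\theta=\lim_{n\to\infty}\frac1n\sum_{k=1}^nr(k)e^{-\mathrm ik\theta}=\nu(\{\theta\}),$$

and $\tilde r(0)=\nu(\Theta)$. This number is positive because $\tilde r\ne0$. It is less than one, since otherwise all matrices $(r(s-t))$ would have rank at most $|\Theta|$. Hence $F=1$ satisfies (3).

Put $w=2d+k_0$. Since $\psi(0)\ne0$, the element $z$ is invertible modulo $\psi$. So there is a polynomial $G_i$ of degree less than $2d$ with $z^{iw}G_i\equiv F\pmod\psi$. It results from $O(i)$ multiplications by a fixed rational matrix.

Let $g_i$ be the coefficient vector of $z^{iw}G_i$. For $i<j$, every lag that enters $\langle g_i,g_j\rangle_\xi$ has absolute value at least $k_0$. Consequently

$$\langle g_i,g_j\rangle_\xi=Q(F,F)-\xi\,Q(1,F)^2,$$

which is a positive constant by (3). □

For example, if $r(k)=\varphi^{|k|}$, then $Q(F,G)=F(1/\varphi)G(\varphi)$. Each $g_i$ needs only two periods, which suffice to prescribe the values of its polynomial at $\varphi$ and $1/\varphi$.

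### 3.2. All Other Autocorrelations

Let $\rho(k)=\lfloor\sqrt k\rfloor$. Call a positive integer $k$ *rich* if the matrix

$$\big(r(k-\rho(k)+i+j)\big)_{0\le i\le2\rho(k),\ 0\le j\le\rho(k)}\tag{4}$$

has full column rank. The next lemma is a local form of Kronecker's theorem. Its proof glues overlapping recurrences, as in Massey (1969).

**Lemma 4.** *If $r$ is not eventually recurrent, then infinitely many integers are rich.*

PROOF. Suppose that no $k\ge k_0$ is rich. For each such $k$ there is a nonzero rational polynomial $\chi^{(k)}$, of degree $d_k\le\rho(k)$, such that $\chi^{(k)}r$ vanishes on $[k-\rho(k),k+\rho(k)]$. Put $g=\chi^{(k_0)}r$. It vanishes on $[k_0-\rho(k_0),k_0]$.

Let $k>k_0$, and assume that $g$ vanishes on $[k_0-\rho(k_0),k-1]$. The operators commute and $d_{k_0}\le\rho(k)$, so

$$(\chi^{(k)}g)(k-d_k)=\big(\chi^{(k_0)}(\chi^{(k)}r)\big)(k-d_k)=0.$$

The left side is a combination of $g(k-d_k),\dots,g(k)$ in which $g(k)$ has a nonzero coefficient. Since $k-\rho(k)$ is nondecreasing in $k$, all its other terms vanish. Thus $g(k)=0$. By induction, $r$ is eventually recurrent. □

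The *grid problem* asks for the minimum of

$$\sum_v\kappa_vx_v+\sum_{uv\in E}J_{uv}x_ux_v$$

over binary $x$, where $E$ is the edge set of the $n\times n$ grid and the coefficients are integers. We put $J_{uv}=0$ for nonadjacent pairs.

This problem is NP-hard by a standard argument. Maximum independent set is NP-hard on planar graphs of maximum degree three (Garey and Johnson 1977). A subdivision of such a graph can be embedded in a grid in polynomial time (Valiant 1981). Give each original vertex the term $-x_v$. On each subdivided edge, give one grid edge the term $2x_ux_v$, and give the others a large multiple of $(x_u-x_v)^2$.

**Lemma 5.** *Let $k$ be rich and sufficiently large, and let $n=\lfloor k^{1/4}/3\rfloor$. From an $n\times n$ grid problem one can compute, in polynomial time, rational vectors $f_v$ on separated intervals in $[1,O(k^{5/4})]$ such that*

$$\sum_{u\ne v}\big|\langle f_u,f_v\rangle_\xi-J_{uv}/2\big|\le\tfrac18.$$

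PROOF. Put $\rho=\rho(k)\ge9n^2$, $L=k+\rho$ and $w=2\rho+2$. For large $k$ we have $L\ge2nw$.

*Layout.* For $0\le i,j<n$, give vertex $(i,j)$ the interval of $2w-1$ periods that starts at

$$1+(i+j)L+(i-j)w.$$

Any two starting points differ by at least $2w$, so the intervals are separated. Call the first $w-1$ periods of an interval its left window, and the last $w-1$ its right window.

A shift by $L$ maps the right window of $(i,j)$ to the left window of $(i+1,j)$. It maps the left window of $(i,j)$ to the right window of $(i,j+1)$. Thus each edge $e$ has windows $V_e$ and $V_e+L$ in the intervals of its first and second endpoints.

Let $B_e$ be the matrix of $\langle\cdot,\cdot\rangle_\xi$ between these two windows. Up to a matrix of rank at most one, it equals $(r(L+j-i))_{0\le i,j\le2\rho}$. After its rows are reversed, the latter matrix contains (4). Hence $\operatorname{rank}B_e\ge\rho\ge9n^2$.

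For an integer matrix, the product of the squares of the nonzero singular values is a positive integer. By clearing denominators, we can therefore compute a number $s\in(0,1]$, of polynomial bit length, that is at most every nonzero singular value of every $B_e$.

*Vectors for the edges.* Process the edges one at a time. For edge $e$ we store a vector $g_e$ on $V_e$ and a vector $g'_e$ on $V_e+L$. Fewer than $4n^2$ vectors have been stored before.

In each of the two windows, consider the vectors that are $\langle\cdot,\cdot\rangle_\xi$-orthogonal to all stored vectors. Let $Y$ and $Y'$ be the Euclidean projectors onto these two subspaces. The matrix $A=YB_eY'$ differs from $B_e$ by a matrix of rank less than $8n^2$. By the Eckart–Young theorem, its spectral norm is at least $s$. So some entry satisfies $|A_{ij}|\ge s/w$.

Take column $i$ of $Y$, and column $j$ of $Y'$ divided by $A_{ij}$. These two vectors have $\langle\cdot,\cdot\rangle_\xi$-product one with each other and zero with all stored vectors. Their Euclidean norms are at most $w/s$. Round their entries to multiples of a small number $\delta$, and store the results as $g_e$ and $g'_e$.

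The norm bound does not depend on $\delta$ or on earlier choices, and each step orthogonalizes against the rounded vectors. Hence neither errors nor bit lengths accumulate. By (2), $\langle g_e,g'_e\rangle_\xi$ is within $O(\delta w^3/s)$ of one. Products of vectors that belong to different edges are within the same distance of zero.

*Vectors for the vertices.* Let $f_v$ be the sum of $(J_e/2)g_e$ over the edges with first endpoint $v$, and of $g'_e$ over the edges with second endpoint $v$. For $u\ne v$, the product $\langle f_u,f_v\rangle_\xi$ expands into at most 16 terms. It differs from $J_{uv}/2$ by $O(\delta w^3(1+\max_eJ_e^2)/s)$. A value of $\delta$ with polynomially many bits gives the claim. □

### 3.3. The Lower Bound

A language is in io-P if some polynomial-time algorithm decides it correctly on all inputs of length $m$, for infinitely many $m$. The assumption $\mathrm{NP}\not\subseteq\text{io-P}$ is the almost-everywhere form of $\mathrm P\ne\mathrm{NP}$. We use it because the nonzero lags of $r$ may be extremely sparse.

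**Theorem 1.** *Fix a rational, polynomial-time computable autocorrelation $r$ of infinite support. Consider $(P)$ or $(P_\lambda)$, in any of the three models, on binary-encoded $r$-instances with $p_t=h_t=1$ and time-invariant $\mu_t$ and $\pi_t$.*

*(i) If $r$ is eventually recurrent, the problem is NP-hard.*

*(ii) In every case, a polynomial-time exact algorithm implies $\mathrm{NP}\subseteq\text{io-P}$.*

PROOF. (i) Take $\gamma$ and $g_i$ from Lemma 3. Let $b_1,\dots,b_N$ be an instance of Partition. Multiply its numbers by $2m$, for a fixed integer $m$ with $\gamma m^2\ge1$, and let $B$ be their new sum. Apply Lemma 2 with $f_i=b_ig_i$ and $\kappa_i=\gamma(b_i^2-Bb_i)$. Then

$$\Phi(x)=\gamma\Big(\sum_ib_ix_i-\frac B2\Big)^2-\frac{\gamma B^2}{4}.$$

The minimum is $-\gamma B^2/4$ if a partition exists, and is larger by at least one otherwise. An error of $1/4$ does not affect this distinction.

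(ii) By (i), we may assume that $r$ is not eventually recurrent. Fix a language in NP. For some integer $a$, its inputs of large length $m$ reduce to grid problems of side at most $m^a$.

Given an input of length $m$, search for a rich $k$ with

$$m^a\le\lfloor k^{1/4}/3\rfloor<(m+1)^a.$$

The search takes polynomial time, and by Lemma 4 it succeeds for infinitely many $m$. If it fails, reject. Otherwise, pad the grid problem with zeros and apply Lemmas 5 and 2. The optimal value of the resulting $r$-instance gives the grid optimum with error at most $1/8+1/4<1/2$. The grid optimum is an integer, so it is determined. □

If all large $k$ are rich, the proof of (ii) gives ordinary NP-hardness. An example is the long-memory autocorrelation $r(k)=1/(1+|k|)=\int_0^1\varphi^{|k|}\,d\varphi$, for which (4) is a Cauchy matrix.

## 4. Parametric Subproblems with Banded Covariance

Periods are again numbered $1,\dots,T$. Fix $b\ge1$, put $W=\lambda\epsilon^2\Sigma$, and suppose that $W_{st}=0$ whenever $|s-t|>b$. No stationarity is assumed. The input lists the band, and running times count arithmetic operations and comparisons.

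### 4.1. States and Lower Envelopes

Add $b$ dummy periods at each end of the horizon. They carry the letter $\mathsf S$, have zero data and serve no real period. The objective of $(P_\lambda)$ is the sum of the *stage costs*

$$c_ty_t+\mu_tq_t+W_{tt}q_t^2+2\sum_{j=1}^bW_{t-j,t}\,q_{t-j}q_t.$$

A *state at time $t$* lists the letters and sources of periods $t,\dots,t+b-1$. An arc joins compatible states at times $t$ and $t+1$, and carries the stage cost of period $t+b$. The rules for letters and sources involve only adjacent periods, so plans correspond to paths from time $1-b$ to time $T+1$. We compute distances to the terminal state backwards in time, but only for selected states. Storing minimizers recovers an optimal plan.

The following data structure uses a block decomposition in the manner of Bentley and Saxe (1980).

**Lemma 6.** *Let $X$ be a given set of at most $n$ reals. Suppose that pairs $(f_t,G_t)$ of piecewise quadratic functions with $O(1)$ pieces arrive in the order $t=n,\dots,1$. Between arrivals, a query may ask for*

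$$E_j(x)=\min_{j\le t\le n}\Big\{\sum_{\tau=j}^{t-1}f_\tau(x)+G_t(x)\Big\},$$

*where $x\in X$ and index $j$ has arrived. All arrivals and $O(n)$ queries can be processed in $n\,2^{O(\sqrt{\log n\log\log n})}$ time.*

PROOF. Sort $X$. Store a function as a list of pieces, each consisting of a quadratic and a run of points of $X$. Two quadratics can be compared along a run by binary search on either side of the vertex of their difference.

The lower envelope of $O(B)$ quadratics, each defined on an interval, has $O(B\log B)$ pieces. This is a weak form of the bound for Davenport–Schinzel sequences of order four (Sharir and Agarwal 1995). Now take $B$ functions with $N$ pieces in total. Cut $X$ into $O(N/B)$ runs that each meet $O(B)$ pieces. It follows that the minimum of these functions has $O(N\log B)$ pieces. Pairwise merging computes it in $N\log^{O(1)}n$ time.

Group the indices, starting from $n$, into blocks of sizes $1,B,B^2,\dots$. As soon as a block $I$ is complete, store

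$$F_I=\sum_{\tau\in I}f_\tau,\qquad E_I=\min_{t\in I}\Big\{\sum_{\tau\in I,\ \tau<t}f_\tau+G_t\Big\}.$$

If $I$ consists of the subblocks $I_1,\dots,I_B$ in increasing order, then

$$E_I=\min_i\,(F_{I_1}+\dots+F_{I_{i-1}}+E_{I_i}).$$

Let $e_m$ be the largest number of pieces of $E_I$ over blocks of size $B^m$. Each partial sum above has $O(B^m)$ pieces, so

$$e_m\le O(\log B)\,(Be_{m-1}+B^{m+1}).$$

Hence $e_m\le B^{m+1}(O(\log B))^{m+1}$. Building all blocks takes $nB\,(O(\log B))^{\log_Bn}\log^{O(1)}n$ time.

A suffix $[j,n]$ is a union of $O(B\log n)$ complete blocks, so a query takes $O(B\log^2n)$ time. Choose $B=2^{\lceil\sqrt{\log n\log\log n}\rceil}$. □

### 4.2. Algorithms

**Theorem 2.** *For each fixed bandwidth $b$, problem $(P_\lambda)$ can be solved*

*(i) in $T\,2^{O(\sqrt{\log T\log\log T})}=T^{1+o(1)}$ time for LS-LS and LS-NB;*

*(ii) in $O(T^2)$ time for LS-B;*

*(iii) within the bound of (i) for LS-B if $\Sigma$ is diagonal.*

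PROOF. (i) Select the states whose first letter is not $\mathsf H$. Such a state is determined by its letters, so there are $O(1)$ of them at each time.

Consider a selected state at time $k$. Unless $k$ is a real period and the state reads $\mathsf{SH}^{b-1}$, every continuation reaches another selected state within $b$ arcs. There are $O(1)$ such continuations, and we examine them directly.

In the remaining case, the next selected state occurs at some time $t\ge k+b$, and periods $k,\dots,t-1$ have source $k$. For $k+b\le\tau<t$, the stage cost of period $\tau$ is $f_\tau(P_k)$. Here $f_\tau$ does not depend on $k$, and it is piecewise quadratic with at most $b+1$ breakpoints.

The stage costs of periods $t,\dots,t+b-1$ depend only on $P_k$ and the selected state at time $t$. Add the distance from that state, and minimize over the selected states at time $t$. The result is $G_t(P_k)$, where $G_t$ is piecewise linear with $O(1)$ pieces. The required distance is $E_{k+b}(P_k)$, and Lemma 6 applies.

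(ii) Now select all states except those that begin with $\mathsf H$ and end with $\mathsf X$. A selected state has at most one source outside its window, so there are $O(T)$ of them at each time.

A path cannot have unselected states at all of the times $t+1,\dots,t+b$, because period $t+b$ would carry both $\mathsf X$ and $\mathsf H$. Thus consecutive selected states occur at times $t<t'\le t+b$.

Fix $t$, $t'$ and the letters of periods $t,\dots,t'+b-1$. There are $O(1)$ choices for each $t$. At most two sources remain undetermined: a source $k<t$ if the first letter is $\mathsf H$, and a source $l\ge t'+b$ if the last letter is $\mathsf X$. If at most one is undetermined, enumerate its $O(T)$ values.

If both are undetermined, they can be chosen independently. The state at time $t$ is selected and begins with $\mathsf H$, so it does not involve $l$. Likewise, the state at time $t'$ does not involve $k$. Each unit cost in the segment is a constant, or $P_k$ plus a constant, or $P'_l$ plus a constant. The cost of the segment plus the distance from its last state therefore has the form

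$$A(k)+A'(l)+\beta P_kP'_l.$$

Minimizing over $l$ for every $k$ amounts to evaluating the lower envelope of $O(T)$ lines at $O(T)$ points. After the numbers $P_k$ and $P'_l$ have been sorted once, this takes $O(T)$ time. Summing over $t$ gives $O(T^2)$.

(iii) Put $\omega_t(q)=\mu_tq+W_{tt}q^2$. Let $U_t$ be the optimal cost of periods $t,\dots,T$ given that the letter of $t$ is not $\mathsf H$. Let $V_t$ be this cost given that the letter is $\mathsf S$. With $U_{T+1}=0$,

$$V_k=c_k+\min_{t>k}\Big\{\sum_{\tau=k}^{t-1}\omega_\tau(P_k+\bar h_\tau)+U_t\Big\},$$

$$U_t=\min_{t\le l\le T}\Big\{\sum_{\tau=t}^{l-1}\omega_\tau(P'_l-\bar\pi_\tau)+V_l\Big\}.$$

Lemma 6 handles the first recurrence. For the second, halve the horizon recursively and finish the later half first. Then form the matrix of candidates with $t$ in the earlier half and $l$ in the later half. Prefix sums give each entry in constant time.

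Row $t$ minus row $t+1$ equals $\omega_t(P'_l-\bar\pi_t)$, which is nondecreasing in $P'_l$ because its argument is nonnegative. So the matrix is Monge once its columns are sorted by $P'_l$. Its row minima take linear time (Aggarwal et al. 1987). All these matrices together cost $O(T\log^2T)$. □

Parts (i) and (ii) also give polynomial bit complexity, since all numbers computed are sums and comparisons of expressions of bounded degree in the data. Combining them with Theorem 1 yields the dichotomy.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\text{io-P}$, and fix a rational, polynomial-time computable autocorrelation $r$. In each of the three models, $(P_\lambda)$ is exactly solvable in polynomial time on $r$-instances if and only if $r$ has finite support.*

### 4.3. A Lower Bound for Backlogging

An instance of integer 3SUM consists of three $n$-element sets $\mathcal X,\mathcal Y,\mathcal Z\subseteq\{1,\dots,N\}$, with $N=n^{O(1)}$. It asks whether $x+z=y$ for some $x\in\mathcal X$, $y\in\mathcal Y$ and $z\in\mathcal Z$. Its use as a benchmark for quadratic-time problems is due to Gajentaan and Overmars (1995).

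**Theorem 3.** *Integer 3SUM reduces in $O(n\log n)$ time to $(P_\lambda)$ for LS-B with $T=3n+1$, tri-diagonal $\Sigma$ and numbers of $O(\log n)$ bits. Hence an $O(T^\alpha)$ algorithm for this subproblem, with $\alpha>1$, gives an $O(n^\alpha)$ algorithm for 3SUM.*

PROOF. Sort $\mathcal Z$ as $z_1<\dots<z_n$. The horizon has three parts.

- The first part has one period of production cost $2x+z_1+z_n$ for each $x\in\mathcal X$.
- The middle part has periods $m_0,\dots,m_n$, with production cost zero.
- The last part has one period of production cost $2y$ for each $y\in\mathcal Y$.

Setups in the first and last parts are free. Put

$$h_{m_{j-1}}=\pi_{m_j}=z_{j+1}-z_j\quad(1\le j<n),\qquad h_{m_{n-1}}=\pi_{m_0}=2,$$

and let all other holding and shortage costs be zero. Define

$$\Psi(q)=\sum_{j=1}^n(q_{m_j}-q_{m_{j-1}})^2,\qquad \Psi_0=\sum_{j=1}^{n-1}(z_{j+1}-z_j)^2.$$

Consider a plan without a setup in the middle part. Its middle letters are $\mathsf H^j\mathsf X^{n+1-j}$ for some $0\le j\le n+1$. If $j=0$ or $j=n+1$, then $\Psi=\Psi_0+4$. Otherwise, let $x$ and $y$ be the elements that belong to the two sources. Then

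$$q_{m_{j-1}}=2x+z_n+z_j,\qquad q_{m_j}=2y+z_n-z_j.$$

The other differences contribute $\Psi_0$, so

$$\Psi=\Psi_0+4(y-x-z_j)^2.$$

Every triple $(x,y,z_j)$ arises from some plan.

Set $\mu_t=1$ and $M=2T(5N+2)^2$. Define the positive definite tri-diagonal matrix $\Sigma$ by

$$q^{\mathrm T}\Sigma q=M\Psi(q)+\|q\|_2^2.$$

Take $\epsilon=1/(2M+1)$, which satisfies the ellipsoid condition, and $\lambda=\epsilon^{-2}$. Let each middle setup cost $M(\Psi_0+4)$.

A plan without middle setups has $0\le q_t\le5N+2$, and so $\mu^{\mathrm T}q+\|q\|_2^2\le M$. The optimal value is therefore at most $M(\Psi_0+1)$ if the 3SUM instance has a solution. Otherwise it is at least $M(\Psi_0+4)$. □

## 5. Conclusion

Among fixed rational, polynomial-time computable autocorrelations, those of finite range are exactly the ones for which the parametric subproblem is polynomial, provided that $\mathrm{NP}\not\subseteq\text{io-P}$. For every fixed bandwidth, the exponent of $T$ drops to the optimal value one without backlogging. With backlogging it is at most two, and no smaller than the exponent of 3SUM once adjacent periods may be correlated.

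Three limits should be noted. Theorem 1 uses time-varying standard deviations and numbers with polynomially many bits, so it does not address constant variances, pseudo-polynomial algorithms or approximation. Theorem 2 bounds the cost of one subproblem, not the number of subproblems needed to solve $(P)$. Theorem 3 uses negative correlations, and leaves the exponent for nonnegative correlations open.

## References

Aggarwal, A., M. M. Klawe, S. Moran, P. Shor, R. Wilber. 1987. Geometric applications of a matrix-searching algorithm. *Algorithmica* **2**: 195–208.

Aggarwal, A., J. K. Park. 1993. Improved algorithms for economic lot size problems. *Oper. Res.* **41**(3): 549–571.

Aksen, D., K. Altinkemer, S. Chand. 2003. The single-item lot-sizing problem with immediate lost sales. *Eur. J. Oper. Res.* **147**(3): 558–566.

Badics, T., E. Boros. 1998. Minimization of half-products. *Math. Oper. Res.* **23**(3): 649–660.

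Barahona, F. 1982. On the computational complexity of Ising spin glass models. *J. Phys. A* **15**(10): 3241–3253.

Bentley, J. L., J. B. Saxe. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* **1**(4): 301–358.

Bhathena, A., S. Fattahi, A. Gómez, S. Küçükyavuz. 2026. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.

Brockwell, P. J., R. A. Davis. 1991. *Time Series: Theory and Methods*, 2nd ed. Springer, New York.

Federgruen, A., M. Tzur. 1991. A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time. *Management Sci.* **37**(8): 909–925.

Gajentaan, A., M. H. Overmars. 1995. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* **5**(3): 165–185.

Garey, M. R., D. S. Johnson. 1977. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* **32**(4): 826–834.

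Hwang, H. C., W. van den Heuvel, A. P. M. Wagelmans. 2013. The economic lot-sizing problem with lost sales and bounded inventory. *IIE Trans.* **45**(8): 912–924.

Massey, J. L. 1969. Shift-register synthesis and BCH decoding. *IEEE Trans. Inform. Theory* **15**(1): 122–127.

Rostami, B., F. Malucelli, D. Frey, C. Buchheim. 2015. On the quadratic shortest path problem. *International Symposium on Experimental Algorithms*. Springer, 379–390.

Sharir, M., P. K. Agarwal. 1995. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

Valiant, L. G. 1981. Universality considerations in VLSI circuits. *IEEE Trans. Comput.* **C-30**(2): 135–140.

Wagelmans, A., S. van Hoesel, A. Kolen. 1992. Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case. *Oper. Res.* **40**(S1): S145–S156.

Xiang, M., R. Rossi, B. Martin-Barragan, S. A. Tarim. 2018. A mathematical programming-based solution method for the nonstationary inventory problem under correlated demand. arXiv:1807.10358.

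Zhang, Y., Z.-J. M. Shen, S. Song. 2016. Distributionally robust optimization of two-stage lot-sizing problems. *Prod. Oper. Manag.* **25**(12): 2116–2131.
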